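# Modified Loss and Regret of Dropout in Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Following the leader after dropping past losses at random is a tuning-free algorithm with optimal regret for prediction with expert advice. Its regret has remained unknown when actions are built from components, as paths are built from edges. In this work, we determine it by comparing the variance of the dropout noise with the curvature of a mask-averaged loss. For actions using at most $m$ of $d$ components, the worst-case regret over $T$ rounds is $m\min\{\sqrt{dT},\,T^{1-2^{-m}}\}$ up to polylogarithmic factors. Dropout therefore suffers regret of order $T^{3/4}$ on paths with two edges, and almost linear regret on paths with $\log_2\log_2 T$ edges. On every matroid, in contrast, it achieves regret $O(\sqrt{mL^*\ln(ed/m)}+m\ln(ed/m))$, where $L^*$ is the loss of the best action. This matches optimally tuned Component Hedge.

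## 1 Introduction

Dropout was designed for training neural networks (Srivastava et al., 2014), but it also yields a simple online learning algorithm: delete each observed loss independently, and play the action that is best on what remains. For $d$ experts, van Erven, Kotłowski and Warmuth (2014) proved that this rule has optimal regret $O(\sqrt{L^*\ln d}+\ln d)$, with no learning rate to tune. Perturbed leaders are most useful, however, when there are exponentially many actions, such as paths or spanning trees, because each round needs only one offline optimization. Dropping the loss of each component preserves this advantage. The analysis for experts leaves open whether it also preserves optimal regret.

The difficulty lies in the noise structure. Dropout noise is generated by the losses, so the adversary decides which directions receive it. For neural networks, Zhang, Li, Luo and Xu (2023) split dropout into a modified loss, obtained by averaging over masks, and a noise with an explicit covariance. They attribute the benefit of dropout to an alignment between the two: the noise is large where the loss is sharply curved.

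In this paper, we make a similar comparison in online learning. We first express the regret through the accumulated curvature of a modified loss. Since the leader's loss is nonsmooth and there is no small step size, we use an exact identity in place of a diffusion approximation. The identity bounds the curvature along a component in terms of the noise on that component.

The regret then depends on whether the adversary can keep moving the curvature to components with little noise. We obtain two results. i) General action sets: the adversary can do so, to an extent limited by $d$ and $m$, and we prove upper and lower bounds that match up to polylogarithmic factors for all $m,d,T$. ii) Matroids: the adversary cannot do so, and dropout attains the optimal first-order bound up to a constant.

## 2 Related works

The closest work is van Erven et al. (2014), whose worst-case bound is the rank-one case of our matroid theorem. Two later papers consider dropping whole rounds with a single mask. Kotłowski and Warmuth (2015) propose this for online PCA. Li and Tewari (2018) prove regret $O(N^2\sqrt{T\log\log T})$ for $N$ actions. Neither treats independent masks on shared components.

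Additive perturbations have been studied extensively since Kalai and Vempala (2005). Neu and Bartók (2013) obtain regret $O(m^{3/2}\sqrt{T\log d})$ under full information, and Cohen and Hazan (2015) study Gaussian noise on structured action sets. Devroye, Lugosi and Neu (2013) use data-independent random walks and bound the number of leader changes. Recent work treats anisotropic Gaussian noise (arXiv:2612.49037) and matroid semi-bandits (Chen and Honda, 2026). The benchmark is Component Hedge (Koolen, Warmuth and Kivinen, 2010). Using entropic projections and a tuned learning rate, it has regret $O(\sqrt{mL^*\ln(ed/m)}+m\ln(ed/m))$, which gives the minimax order $m\sqrt{T\ln(d/m)}$ for $d\ge2m$ and large $T$ (Audibert, Bubeck and Lugosi, 2014).

Several of our tools have earlier sources. Wei, Kakade and Ma (2020) separate the explicit and implicit effects of dropout, and Zhu et al. (2019) study the alignment of noise and Hessian for SGD. Abernethy et al. (2014) express regret through the curvature of a smoothed potential, and Abernethy, Lee and Tewari (2015) control it by hazard rates. Our basic identity is of Stein–Chen type (Chen, 1975). The new ingredients are a nested lower-bound construction, a matching recursion for leader changes, and a potential for matroids.

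## 3 Preliminary

### 3.1 Notations

We write $[d]=\{1,\dots,d\}$, $z_+=\max\{z,0\}$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. For $x\in\mathbb R^d$ and $v\subseteq[d]$, let $x(v)=\sum_{j\in v}x_j$. The keep probability $p\in(0,1)$ is fixed, and $\beta=1/(1-p)$. Positive constants $c,C$ depend only on $p$ and may change between lines. The notation $\widetilde\Theta$ hides factors of at most $C\ln^C(2dT)$.

### 3.2 Combinatorial actions and regret

The action set $\mathcal V$ is a nonempty family of subsets of $[d]$, each of size at most $m$, where $1\le m\le d$ and $d\ge2$. Losses $\ell_1,\dots,\ell_T\in[0,1]^d$ are fixed in advance. In round $t$, the learner chooses $V_t\in\mathcal V$ and then observes $\ell_t$. Its regret is
$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(V_t)-L^*,\qquad L^*=\min_{v\in\mathcal V}\sum_{t=1}^T\ell_t(v).
$$
Let $v^*$ attain the minimum. In a *shortest path instance*, $\mathcal V$ consists of the source–sink paths of a directed acyclic multigraph with at most $d$ edges.

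### 3.3 Dropout

Draw independent variables $\xi_{t,j}\sim\mathrm{Bernoulli}(q_{t,j})$, where $q_{t,j}=p\,\ell_{t,j}$, and set
$$
X_t=\sum_{s<t}\xi_s,\qquad \mu_t=\mathbb EX_t,\qquad V_t\in\arg\min_{v\in\mathcal V}X_t(v).
$$
For binary losses, this keeps each loss with probability $p$. For general losses, it is the binarized dropout of van Erven et al. (2014), applied to components.

To break ties, draw independent standard exponential keys $\tau_1,\dots,\tau_d$ once, and choose the minimizer with the largest $\tau(v)$. For experts this is uniform tie-breaking. *Our upper bounds use this rule. Our lower bounds hold for every tie-breaking rule based on the past and on independent randomness.*

## 4 Regret of dropout

### 4.1 Modified loss

Let $\phi(x)=\min_{v\in\mathcal V}x(v)$. Averaging over masks gives the concave *modified loss*
$$
\Phi_t(x)=\mathbb E\,\phi(X_t+x).
$$
Define $\delta_t=\xi_t(V_t)-\phi(X_{t+1})+\phi(X_t)$. The optimality of $V_t$ and $V_{t+1}$ gives
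$$
0\le\delta_t\le\xi_t(V_t)-\xi_t(V_{t+1})\le|V_t\setminus V_{t+1}|.\tag{1}
$$
Since $\xi_t$ is independent of $V_t$, telescoping gives
$$
pR_T=\sum_{t=1}^T\mathbb E\delta_t-\big(pL^*-\Phi_{T+1}(0)\big)\le\sum_{t=1}^T\mathbb E\delta_t,\tag{2}
$$
where the inequality uses $\phi(X_{T+1})\le X_{T+1}(v^*)$.

The vector $(\mathbb P(j\in V_t))_{j\in[d]}$ is a supergradient of $\Phi_t$ at zero. The term $\mathbb E\delta_t$ is the expected gap, at $\xi_t$, between the corresponding tangent plane and $\Phi_t$. It therefore measures the curvature of the modified loss along the new loss vector.

### 4.2 Regret bounds

We state our two theorems informally here. The precise statements and proofs are in Appendices B and C.

**Theorem 1\*.** *For all $m,d,T$, the worst-case regret of dropout over action sets and loss sequences is*
$$
\widetilde\Theta\Big(m\min\big\{\sqrt{dT},\ T^{1-2^{-m}}\big\}\Big).
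$$
*The lower bound is attained on shortest path instances with binary losses.*

The precise version has the following consequences.

- For $m\ge2$ and $T\ge d^2$, the worst-case regret lies between $cm\sqrt{dT}$ and $Cm\sqrt{dT\ln d}$.
- When $d$ may grow polynomially with $T$, the exponents of $T$ for $m=1,2,3,\dots$ are $\frac12,\frac34,\frac78,\dots$
- For $d=T$ and $m=\lceil\log_2\log_2T\rceil$, the regret can reach $cT/\ln^CT$, although the minimax regret is $\sqrt T$ up to logarithms.

**Theorem 2\*.** *On the bases of any matroid of rank $m$, dropout has regret*
$$
O\Big(\sqrt{mL^*\ln(ed/m)}+m\ln(ed/m)\Big).
$$

This covers $m$-element subsets and spanning trees. The algorithm makes one greedy computation per round and needs no knowledge of $T$ or $L^*$.

## 5 How the noise structure determines the regret

This section explains the mechanism. The proofs do not rely on its informal parts.

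### 5.1 Covariance and curvature

The covariance of $X_t$ is
$$
\Sigma_t=\operatorname{diag}\Big(\sum_{s<t}q_{s,j}(1-q_{s,j})\Big)_{j\in[d]},
$$
so $(1-p)\mu_{t,j}\le(\Sigma_t)_{jj}\le\mu_{t,j}$. Each component receives noise only from its own losses.

Suppose $j$ belongs to some actions but not all. As a function of $X_{t,j}$, the leader's loss is a constant plus $\min\{X_{t,j},\theta\}$, where the integer $\theta$ depends only on the other coordinates. With $e_j$ the $j$th unit vector, the slope and curvature are therefore
$$
\Phi_t(e_j)-\Phi_t(0)=\mathbb P(X_{t,j}<\theta),\qquad
2\Phi_t(0)-\Phi_t(e_j)-\Phi_t(-e_j)=\mathbb P(X_{t,j}=\theta).
$$
Lemma 1 relates these probabilities. Up to logarithms and a small tail term, the curvature is at most the slope divided by $\sqrt{(\Sigma_t)_{jj}}$.

### 5.2 Alignment and its failure

In a matroid, a component leaves the best basis only in exchange for one of almost equal weight. Each of the sorted weights of the best basis is nondecreasing in time. As losses accumulate, the contested components carry more noise, so the curvature stays aligned with the variance.

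Paths behave differently. Consider $K$ edges leaving the source, called gates, each followed by its own pair of parallel edges. By charging gates, the adversary steers the leader to a pair that has no past loss and hence no noise. Alternating losses on this pair for $n$ rounds costs regret of order $\sqrt n$. Gates spaced $n$ apart have noise of order $\sqrt{Kn}$, so the steering works for $K$ up to order $n$. This gives regret $n^{3/2}$ in $n^2$ rounds.

The construction can be nested. If the $r$ noisiest components of the leader change $N_r$ times, the next one can be restarted $N_r$ times, for $T/N_r$ rounds each. This suggests $N_{r+1}\approx\sqrt{TN_r}$ with $N_0=1$, and hence $N_m\approx T^{1-2^{-m}}$. Appendix B proves both directions.

## 6 Conclusion

Our results answer the question of whether dropout stays optimal on combinatorial action sets. It does on matroids, and it fails by polynomial factors on shortest paths, where we determine the worst-case rate. In both cases the outcome follows from comparing the dropout variance with the curvature of the modified loss.

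The polylogarithmic gaps in Theorem 1 remain, and we have not tracked the dependence on $p$. It would also be useful to know which action sets beyond matroids keep the noise aligned with the curvature.

## Appendix A. Estimates on the Dropout Noise

Fix a component and omit its index. Define
$$
\pi_t(k)=\mathbb P(X_t=k),\qquad Z_t=\sum_{s<t}\frac{q_s-\xi_s}{1-q_s},\qquad
\zeta_k=\max\{Z_t:t\le T+1,\ X_t<k\}\quad(k\ge1).
$$

**Lemma 1 (variance and curvature).** *For every integer $k\ge1$ and every $\rho>0$, with $\bar\rho=\min\{1,\rho\}$,*
$$
\pi_t(k)=\frac1k\,\mathbb E[Z_t;X_t<k],\tag{3}
$$
$$
\mathbb E(\zeta_k-k\rho)_+\le\frac{6\beta}{\bar\rho}\exp\Big(-\frac{k\rho\bar\rho}{12\beta}\Big).\tag{4}
$$
*Moreover, the squared Hellinger distance between $X_t$ and $X_t+1$ satisfies*
$$
\sum_{k\ge0}\big(\sqrt{\pi_t(k)}-\sqrt{\pi_t(k-1)}\big)^2\le\frac{C}{1+\mu_t}.\tag{5}
$$

*Proof.* Let $o_s=q_s/(1-q_s)\le\beta$. Then $X_t+Z_t=\sum_{s<t}o_s(1-\xi_s)$. By independence,
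$$
k\pi_t(k)=\sum_{s<t}\mathbb P(\xi_s=1,X_t=k)=\sum_{s<t}o_s\mathbb P(\xi_s=0,X_t=k-1)=\mathbb E[X_t+Z_t;X_t=k-1].\tag{6}
$$
Summing over the levels $1,\dots,k$ and cancelling $\mathbb E[X_t;X_t<k]$ gives (3).

For (4), put $a=\bar\rho/(6\beta)$ and $b=a+3\beta a^2\le2a$. Using $e^x\le1+x+x^2$ on $[0,1]$ and $e^{-b}\le1-b+b^2/2$, we get
$$
(1-q_s)e^{ao_s}+q_se^{-b}\le1+q_s(a+\beta a^2-b+b^2/2)\le1.
$$
Thus $\exp(aZ_t-3\beta a^2X_t)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives
$$
\mathbb P(\zeta_k\ge z)\le e^{-az+3\beta a^2k}\le e^{-az+ak\rho/2}.
$$
Integrating over $z>k\rho$ proves (4).

The sum in (5) is at most 2, so assume $\mu_t\ge1$. By (6), $\pi_t(k-1)=0$ implies $\pi_t(k)=0$ for $k\ge1$. Otherwise,
$$
\frac{\pi_t(k)}{\pi_t(k-1)}-1=\frac{\mathbb E[Z_t-1\mid X_t=k-1]}{k}.
$$
By $(\sqrt x-1)^2\le(x-1)^2$ and Jensen's inequality, the sum is at most
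$$
\pi_t(0)+\mathbb E\frac{(Z_t-1)^2}{(X_t+1)^2}
\le e^{-\mu_t}+\frac{4\mathbb E(Z_t-1)^2}{\mu_t^2}+\sqrt{\mathbb E(Z_t-1)^4\;\mathbb P(X_t\le\mu_t/2)}.
$$
The summands of $Z_t$ are independent, centered and bounded by $\beta$, with total variance at most $\beta\mu_t$. Hence $\mathbb E(Z_t-1)^2\le C\mu_t$ and $\mathbb E(Z_t-1)^4\le C\mu_t^2$. The Chernoff bound $\mathbb P(X_t\le\mu_t/2)\le e^{-\mu_t/8}$ completes the proof. ∎

## Appendix B. Proof Details for General Action Sets

**Theorem 1.**

*(a) For every integer $1\le h\le m$ and every tie-breaking rule, there is a shortest path instance with binary losses and paths of at most $m$ edges such that*
$$
R_T\ge c^h\,m\min\{\sqrt{dT},\,T^{1-2^{-h}}\}.
$$

*(b) Every instance satisfies $R_T\le Cm\sqrt{dT\ln d}$.*

*(c) Every instance satisfies $R_T\le Cm^9\ln^4(2dT)\,(1+L^*)^{1-2^{-m}}$.*

To deduce Theorem 1\*, let $h_0=\lceil\log_2\log_2(4T)\rceil$, so that $T^{1-2^{-h_0}}\ge T/2$ and $c^{-h_0}$ is polylogarithmic. If $m\le h_0$, use (a) with $h=m$, together with (b), (c) and $L^*\le mT$. If $m>h_0$, use (a) with $h=h_0$, together with (b) and $R_T\le mT$.

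### B.1 The Lower Bound

**Proposition 1.** *Let $h,w\ge1$ and $n\ge40h$ be integers. Let $P\ge1$ be a power of two with $P\le(n/(40h))^{2^{h-1}-1}$. For every tie-breaking rule, there are a graph with at most $(h+1)wP$ edges, whose paths have $hw$ edges, and a binary loss sequence of length $T'\le2nP(10/p)^{h-1}$ such that*
$$
R_{T'}\ge\frac p{24}\,wP\sqrt{n\min\{n,w\}}-\frac1p\sqrt{wT'\ln(2P)/2}.
$$

*Proof.* **Construction.** A *link* is a chain of $w$ edges. *Charging* it gives each of its edges loss one in that round. Uncharged edges have loss zero.

A level-1 block is a root with two outgoing links. Its schedule consists of $n$ pairs of rounds. In each pair, a fresh fair coin selects the link charged first, and the other link is charged second. The duration is $T_1=2n$.

A level-$(i+1)$ block is a root with $K_i$ outgoing links, called gates, each leading to its own level-$i$ block. Let $G_i=\lceil2T_i/p\rceil$. The schedule is as follows.

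1. Run $K_iG_i$ rounds, charging gate $k$ in the first $kG_i$ of them.
2. For $k=1,\dots,K_i$, run the schedule of the block behind gate $k$, and then charge gates $1,\dots,k$ for $2G_i$ rounds.

The duration $T_{i+1}=K_i(T_i+3G_i)$ lies between $K_iT_i$ and $10K_iT_i/p$. The graph is a level-$h$ block with all terminal vertices merged into a sink. In any round, at most one link of each path is charged.

Let $Q$ be the largest power of two not exceeding $n/(20h)$. Set $\Pi_i=\min\{Q^{2^i-1},P\}$ and $K_i=\Pi_i/\Pi_{i-1}$. Then $\Pi_{h-1}=P$ and $K_i\le Q\Pi_{i-1}$, so
$$
T_i\ge2n\Pi_{i-1}\ge40hK_i.\tag{7}
$$
There are $P$ level-1 blocks, $2P$ paths and at most $(h-1)P$ gates. The stated size bounds follow with $T'=T_h$.

**The gates steer the leader.** While the level-$i$ block behind gate $k$ runs, that gate has been charged $kG_i$ times. A sibling gate $k\pm z$, with $z\ge1$, has been charged $(k+z)G_i$ times. The $X$-loss of the sibling minus that of gate $k$ has mean $pwzG_i\ge2wT_i$ and variance at most $3pwK_iG_i$. By Chebyshev's inequality and (7), the probability that some such difference is at most $wT_i$ is bounded by
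$$
2\sum_{z\ge1}\frac{12K_i}{pwG_iz^2}\le\frac{20K_i}{T_i}\le\frac1{2h}.
$$
A path collects at most $wT_i$ inside the running level-$i$ block. Hence each level-1 block has an event of probability at least $1/2$ on which every leader passes through it throughout its schedule. This event depends only on earlier gate masks.

**Regret inside a block.** At the start of a pair of rounds, let $D$ be the difference between the $X$-losses of the block's two links. It is independent of the gate event, and it is the difference of two independent, identically distributed binomials. Its law is therefore symmetric and log-concave, with variance at most $wn/2$.

Put $M=\sqrt{w\max\{n,w\}}\ge w$. Chebyshev's inequality gives $\mathbb P(|D|\le M)\ge1/2$. Since $\mathbb P(D=k)$ is nonincreasing in $|k|$,
$$
\mathbb P(|D|\le k)\ge\frac{2k+1}{6M}\qquad(k=0,\dots,w).
$$
On the gate event, the coin selects the learner's link with probability $1/2$. That link then gains an independent amount $N\sim\mathrm{Binomial}(w,p)$, while $\phi$ increases by at most $|D|$. Using $\delta_t\ge0$ in all other cases,
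$$
\mathbb E\delta_t\ge\frac14\mathbb E(N-|D|)_+=\frac14\,\mathbb E\sum_{k=0}^{N-1}\mathbb P(|D|\le k)\ge\frac{\mathbb EN^2}{24M}\ge\frac{p^2w^2}{24M}.
$$
There are $nP$ such rounds, and $nPw^2/M=wP\sqrt{n\min\{n,w\}}$.

Given the coins, each of the $2P$ path totals is binomial with at most $wT'$ trials. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give $pL^*-\Phi_{T'+1}(0)\le\sqrt{wT'\ln(2P)/2}$. By (2), the claim holds on average over the coins, and hence for some outcome of them. ∎

*Proof of Theorem 1(a).* Put $\alpha=1-2^{1-h}$ and $x=\min\{d,T^\alpha\}$. We must obtain regret $c^hm\sqrt{xT}$. Fix $B=B(p)\ge\max\{80,10/p\}$ so large that, for every $h\ge1$,
$$
y\ge B^h\quad\Longrightarrow\quad y/\ln(2y)\ge48^2p^{-4}(10/p)^{h-1}.\tag{8}
$$

If $x<2B^{3h}$, take two parallel chains of $\max\{1,\lfloor m/2\rfloor\}$ edges, and charge a uniformly random one in each round. By Khintchine's inequality, every algorithm has expected regret at least $cm\sqrt T$, which suffices.

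Otherwise, let $w=\max\{1,\lfloor m/(h+1)\rfloor\}$. Let $P$ be the largest power of two not exceeding $\max\{1,x/(B^{2h}w)\}$, and let $n=\lfloor T/(B^hP)\rfloor$. Then $hw\le m$ and $(h+1)wP\le d$. Since $P\le x/B^{2h}$, we have $n\ge40hT^{1-\alpha}$, and so
$$
P\le T^\alpha\le(n/(40h))^{2^{h-1}-1}.
$$
Proposition 1 applies with $T'\le T$, and we pad the sequence with zero losses.

Put $y=P\min\{n,w\}\ge P$. Our choices give $nP\ge T/(2B^h)$ and $y\ge x/(2B^{2h})\ge B^h$. By (8), the negative term in the proposition is at most half the positive term. Since $w\ge m/(2h+2)$,
$$
R_T\ge\frac p{48}\,w\sqrt{nP}\sqrt y\ge c^hm\sqrt{xT}.\qquad∎
$$

### B.2 The Upper Bound in Terms of the Dimension

*Proof of Theorem 1(b).* Since $R_T\le mT$, assume $T\ge d$. Condition on the keys and on $\xi_t$. Then $\xi_t(V_t)$ and $\xi_t(V_{t+1})$ are the same $[0,m]$-valued function, evaluated at $X_t$ and at $X_t+\xi_t$. Total variation is at most the Hellinger distance, whose square is subadditive over independent coordinates. By (1) and (5),
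$$
\mathbb E\delta_t\le Cm\,\mathbb E\Big(\sum_j\frac{\xi_{t,j}}{1+\mu_{t,j}}\Big)^{1/2}
\le Cm\sum_{j:\,\mu_{t,j}<T/d}\frac{q_{t,j}}{\sqrt{1+\mu_{t,j}}}
+Cm\Big(\sum_{j:\,\mu_{t,j}\ge T/d}\frac{q_{t,j}}{1+\mu_{t,j}}\Big)^{1/2}.
$$
Now use $q_{t,j}=\mu_{t+1,j}-\mu_{t,j}\le1$. Over all rounds, the first sums total at most $d\int_0^{T/d+1}z^{-1/2}dz\le3\sqrt{dT}$. The sums under the square root total at most $d\int_{T/d}^Tdz/z=d\ln d$. The Cauchy–Schwarz inequality over $t$ and (2) give the result. ∎

### B.3 The Upper Bound in Terms of the Action Size

*Proof of Theorem 1(c).* Set $\lambda=4\ln(2dT)$, $\epsilon=1/(m\lambda)$ and $Y_t=X_t-\epsilon\tau$. Let $\widehat V_t$ be the almost surely unique minimizer of $Y_t(v)$. Define the *class* of component $j$ by
$$
\chi_t(j)=\lfloor\log_2(1+\mu_{t,j}/\lambda)\rfloor.
$$
Classes are deterministic, nondecreasing in $t$, and lie in $[0,\lambda-1]$.

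Let $\mathcal G$ be the event that $\tau_j<\lambda$ and $X_{t,j}\le2\mu_{t,j}+\lambda$ for all $j$ and all $t\le T+1$. Since $\mathbb Ee^{X_{t,j}}\le e^{2\mu_{t,j}}$, a union bound gives $\mathbb P(\mathcal G^c)\le(2dT)^{-3}$. On $\mathcal G$, we have $0\le\epsilon\tau(v)<1$ for all actions, so $\widehat V_t=V_t$. Also, on $\mathcal G$, a component of class $s$ has $X_{t,j}\le\lambda2^{s+2}$.

**Step 1: a density bound.** Suppose $\chi_t(j)=s$, and let $f$ and $F$ be the density and distribution function of $Y_{t,j}$. We claim that
$$
f\le\kappa_sF+Cm\lambda e^{-\lambda},\qquad\kappa_s=Cm\lambda2^{-s/2}.\tag{9}
$$
Direct computation gives
$$
\epsilon f(y)=\sum_{k\ge y}\pi_t(k)e^{-(k-y)/\epsilon},\qquad F(y)=\mathbb P(X_{t,j}<y)+\epsilon f(y).
$$
Thus $f\le F/\epsilon$, which settles $s\le3$.

For $s\ge4$, we have $\mu:=\mu_{t,j}\ge\lambda2^{s-1}\ge8\lambda$. With $k=\lceil y\rceil$, we get $\epsilon f(y)\le\pi_t(k)+e^{-\lambda}$. If $k\le\mu/2$, then $\pi_t(k)\le e^{-\mu/8}\le e^{-\lambda}$. Otherwise take $\rho=12\beta\sqrt{\lambda/k}$, for which $\bar\rho\ge\sqrt{\lambda/k}$. By (3) and (4),
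$$
\pi_t(k)\le\rho\,\mathbb P(X_{t,j}<k)+k^{-1}\mathbb E(\zeta_k-k\rho)_+\le C2^{-s/2}F(y)+6\beta e^{-\lambda}.
$$
This proves (9). Integrating it over $[\theta-\Delta,\theta]$, for $\theta\in\mathbb R$ and $0\le\Delta\le m$, gives
$$
\mathbb P(0<\theta-Y_{t,j}\le\Delta)\le\kappa_s\,\mathbb E\min\{(\theta-Y_{t,j})_+,\Delta\}+Cm^2\lambda e^{-\lambda}.\tag{10}
$$

**Step 2: types of switches.** The *seniors* of $j$ in an action $v$ at time $t$ are the members of $v$ with strictly larger class than $j$. A *switch* is a round with $\widehat V_{t+1}\ne\widehat V_t$. In a switch some component leaves, because adding nonnegative losses cannot make a strict superset of the leader overtake it. Choose a leaving component of largest class. All its seniors stay, and we call their number the *type* of the switch.

Let $D_r$ count the switches of type less than $r$. Then $D_0=0$, and $D_m$ counts all switches. Let $N_r$ be the number of distinct sets of size $r$ that occur as the set of seniors of a member of $\widehat V_t$, for some $t\le T$. We claim that
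$$
N_r\le(1+m\lambda)(1+D_r).\tag{11}
$$
This is clear for $r=0$. For $r\ge1$, let $\gamma_t$ list the $r$ largest classes in $\widehat V_t$, with multiplicity and in decreasing order, padded with $-1$ if necessary. Put $H_t=\{i\in\widehat V_t:\chi_t(i)\ge\gamma_{t,r}\}$.

Every member of $H_t$ has fewer than $r$ seniors. So, unless round $t$ is a switch of type less than $r$, we have $H_t\subseteq\widehat V_{t+1}$, and hence $\gamma_{t+1}\ge\gamma_t$ coordinatewise. If in addition $\gamma_{t+1}=\gamma_t$, then $H_t\subseteq H_{t+1}$.

Cut time after each switch of type less than $r$ and at each change of $\gamma_t$. Between such switches, $\gamma_t$ changes at most $r\lambda$ times. This gives at most $(1+m\lambda)(1+D_r)$ intervals, on each of which the sets $H_t$ are nested. Any set of seniors of size $r$ at time $t$ equals $H_t$, and nested sets of equal size coincide. This proves (11).

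**Step 3: the probability of a switch.** Fix $t$ and a component $j$ that belongs to some actions but not all. Other components never leave. Define
$$
a_t=\min_{v\ni j}Y_t(v),\qquad b_t=\min_{v\not\ni j}Y_t(v).
$$
Let $S$ be the set of seniors of $j$ in the action attaining $a_t$, and put
$$
\Delta=(a_{t+1}-a_t-\xi_t(S))_+\le m,\qquad\omega_{t,j}=\min\{(b_t-a_t)_+,\Delta\}.
$$
Note that $\omega_{t,j}>0$ only if $j\in\widehat V_t$. If $j$ leaves while its seniors stay, then
$$
a_{t+1}\ge Y_{t+1}(\widehat V_{t+1})\ge b_t+\xi_t(S),
$$
so $0<b_t-a_t\le\Delta$.

Condition on $\xi_t$ and $(Y_{t,i})_{i\ne j}$, which are independent of $Y_{t,j}$. This fixes $S$ and $\Delta$, and $b_t-a_t$ takes the form $\theta-Y_{t,j}$, so (10) applies. Let $\Omega_{r,s}$ be the sum of $\omega_{t,j}$ over the pairs $(t,j)$ with $|S|=r$ and $\chi_t(j)=s$. Since $dTm^2\lambda e^{-\lambda}\le C$,
$$
\mathbb E(D_{r+1}-D_r)\le C+\sum_s\kappa_s\,\mathbb E\Omega_{r,s}.\tag{12}
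$$

**Step 4: two bounds on $\Omega_{r,s}$.** Let $j\in\widehat V_t$. Then $\phi(Y_t)=a_t$ and
$$
\phi(Y_{t+1})\ge\min\{a_{t+1},b_t\}\ge\phi(Y_t)+\omega_{t,j}.
$$
There are at most $m$ such components in each round. On $\mathcal G$, telescoping gives
$$
\Omega_{r,s}\le m\,(X_{T+1}(v^*)+1).\tag{13}
$$

Next define $\psi_t^S=\min_{v\supseteq S}Y_t(v\setminus S)$, which is nondecreasing in $t$ for fixed $S$. If $S$ is the set of seniors of $j\in\widehat V_t$, then $\psi^S_t=a_t-Y_t(S)=Y_t(\widehat V_t\setminus S)$. Consider any action $v\supseteq S$.

- If $j\in v$, then $Y_{t+1}(v\setminus S)\ge\max\{\psi_t^S,\,a_{t+1}-Y_{t+1}(S)\}=\psi_t^S+\Delta$.
- If $j\notin v$, then $Y_{t+1}(v\setminus S)\ge b_t-Y_t(S)=\psi_t^S+b_t-a_t$.

Therefore $\omega_{t,j}\le\psi^S_{t+1}-\psi^S_t$.

If $j$ has class $s$, every member of $\widehat V_t\setminus S$ has class at most $s$. On $\mathcal G$, it follows that $-1\le\psi_t^S\le\psi_{t+1}^S\le m\lambda2^{s+2}+m$. For fixed $S$, the increments over all such rounds thus total at most $Cm\lambda2^s$. With (11), this gives, on $\mathcal G$,
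$$
\Omega_{r,s}\le Cm^2\lambda2^sN_r\le Cm^3\lambda^22^s(1+D_r).\tag{14}
$$

**Step 5: the recursion.** Put $u_r=1+\mathbb ED_r$ and $\bar L=1+L^*$. We always have $\Omega_{r,s}\le m^2T$, so $\mathcal G^c$ contributes at most one to its mean. By (13) and (14),
$$
\mathbb E\Omega_{r,s}\le Cm\min\{\bar L,\ m^2\lambda^22^su_r\}.
$$
For $x,y>0$, summing two geometric series gives $\sum_{s\ge0}2^{-s/2}\min\{x,2^sy\}\le7\sqrt{xy}$. Hence (12) becomes
$$
u_{r+1}\le u_r+A\sqrt{\bar Lu_r},\qquad A=Cm^3\lambda^2,\qquad u_0=1.
$$
Induction gives $u_r\le(1+rA)^2\bar L^{1-2^{-r}}$. Finally, (1) and (2) yield
$$
pR_T\le m\big(\mathbb ED_m+T\,\mathbb P(\mathcal G^c)\big)\le mu_m\le Cm^9\lambda^4\bar L^{1-2^{-m}}.\qquad∎
$$

## Appendix C. Proof Details for Matroids

**Theorem 2.** *Let $\mathcal V$ be the bases of a matroid of rank $m$ on $[d]$, and let $\Lambda=\ln(ed/m)$. For every loss sequence,*
$$
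R_T\le C\big(\sqrt{mL^*\Lambda}+m\Lambda\big).
$$

We use the greedy theorem (Edmonds, 1971): for distinct weights, the minimum-weight basis is unique and consists of the elements not spanned by lighter elements. In particular, this basis depends only on the order of the weights. Also, $j$ belongs to it exactly when its weight is below a threshold $\theta\in[-\infty,\infty]$, which is a nondecreasing function of the other weights.

*Proof.* **Step 1: exits.** In this proof let $Y_{t,j}=X_{t,j}+U_j$, where $U_j=e^{-\tau_j}$ is uniform on $(0,1)$. These weights order the components by increasing $X_{t,j}$ and then by decreasing $\tau_j$. Hence $V_t$ is their minimum-weight basis.

Split round $t$ into $d$ substeps, adding $\xi_{t,1},\dots,\xi_{t,d}$ one at a time. Call substep $(t,j)$ an *exit* if $\xi_{t,j}=1$ and $\theta-1<Y_{t,j}<\theta$, where $\theta$ is the current threshold of $j$. Raising other weights never removes $j$, so each member of $V_t\setminus V_{t+1}$ has an exit in round $t$. By (1) and (2), $pR_T$ is at most the expected number of exits.

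**Step 2: a potential.** Let $K=\max\{\Lambda,L^*/m\}$ and
$$
\rho_k=24\beta\max\Big\{\frac\Lambda k,\sqrt{\frac\Lambda k},\sqrt{\frac\Lambda K}\Big\}\qquad(k\ge1).
$$
The sequence $\rho_k$ is nonincreasing, and $k\rho_k$ is nondecreasing. Define a continuous increasing function $g$ on $(0,\infty)$ by
$$
g(y)=\ln y\quad(0<y\le1),\qquad g'(k+u)=\frac1{u+1/\rho_k}\quad(k\ge1,\ 0<u<1).
$$
Then $g'(y+1)\le g'(y)$ almost everywhere. The potential is $\Psi=\min_{v\in\mathcal V}\sum_{j\in v}g(y_j)$, evaluated at the current weights $y$. By the greedy theorem, the current leader attains this minimum.

The potential never decreases. In a substep with $\xi_{t,j}=1$ and finite threshold $\theta$, its increase is
$$
\int_{Y_{t,j}}^{Y_{t,j}+1}g'(y)\mathbf 1\{y<\theta\}\,dy\ \ge\ \int_{(\theta-1)_+}^{\theta}g'(y)\mathbf 1\{y>Y_{t,j}\}\,dy.\tag{15}
$$
Equality holds when $Y_{t,j}\ge\theta-1$. Otherwise the inequality follows because $g(y+1)-g(y)$ is nonincreasing. An infinite threshold produces no exit.

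**Step 3: charging exits to the potential.** The density and distribution function of $Y_{t,j}$ are
$$
f(k+u)=\pi_t(k),\qquad F(k+u)=\mathbb P(X_{t,j}<k)+u\pi_t(k).
$$
Writing $X=X_{t,j}$ and $Z=Z_{t,j}$, define
$$
\nu_{t,j}=\mathbb E\,\frac{(Z-(X+1)\rho_{X+1})_+}{X+1}.
$$
For fixed $Z$, the quantity $(Z-k\rho_k)_+/k$ is nonincreasing in $k$. So (3) gives $\pi_t(k)\le\rho_k\mathbb P(X<k)+\nu_{t,j}$ for every $k\ge1$. Equivalently,
$$
(u+1/\rho_k)\,\pi_t(k)\le F(k+u)+\nu_{t,j}/\rho_k.
$$
It follows that $f\le g'F+\nu_{t,j}$ almost everywhere on $(1,\infty)$. On $(0,1)$ we have $f=g'F$.

The pair $(\theta,\xi_{t,j})$ is independent of $Y_{t,j}$. Condition on it, integrate the density bound over $((\theta-1)_+,\theta)$, and use (15). The probability of an exit is then at most the expected increase of $\Psi$ plus $q_{t,j}\nu_{t,j}$. Summing over all substeps,
$$
pR_T\le\mathbb E\Psi_{\rm end}-\mathbb E\Psi_{\rm start}+\sum_{t,j}q_{t,j}\nu_{t,j}.\tag{16}
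$$

**Step 4: estimating the three terms.** At the start, $g(U_j)=-\tau_j$. Therefore
$$
-\mathbb E\Psi_{\rm start}=\mathbb E\max_v\tau(v)\le m\ln\frac dm+\sum_j\mathbb E\Big(\tau_j-\ln\frac dm\Big)_+=m\Lambda.
$$

For an integer $x\ge0$, we have $g(x+1)=\sum_{k=1}^x\ln(1+\rho_k)$. The terms with $k\le\Lambda$ total at most $\int_0^\Lambda\ln(25\beta\Lambda/z)\,dz\le C\Lambda$. Bounding the remaining terms by $\rho_k$ gives
$$
g(x+1)\le C\sqrt{\Lambda K}+Cx\sqrt{\Lambda/K}.
$$
Evaluating the potential at $v^*$ and using $\mathbb EX_{T+1}(v^*)\le mK$, we get $\mathbb E\Psi_{\rm end}\le Cm\sqrt{\Lambda K}$.

For the last term, fix $j$. The variable $\xi_{t,j}$ has mean $q_{t,j}$ and is independent of $(X_{t,j},Z_{t,j})$. For each $k$, at most one round has both $\xi_{t,j}=1$ and $X_{t,j}=k-1$. Hence
$$
\sum_tq_{t,j}\nu_{t,j}\le\sum_{k\ge1}\frac1k\,\mathbb E(\zeta_k-k\rho_k)_+.
$$
Considering $k\le\Lambda$ and $k>\Lambda$ separately shows that
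$$
k\bar\rho_k\ge\sqrt k,\qquad\frac{k\rho_k\bar\rho_k}{12\beta}\ge2\Lambda\max\{1,k/K\}\ge\Lambda+k/K.
$$
By (4) and $de^{-\Lambda}\le m$,
$$
\sum_{t,j}q_{t,j}\nu_{t,j}\le6\beta\,de^{-\Lambda}\sum_{k\ge1}k^{-1/2}e^{-k/K}\le Cm\sqrt K.
$$
Substituting the three estimates into (16) gives
$$
R_T\le Cm\sqrt{\Lambda K}\le C\big(\sqrt{mL^*\Lambda}+m\Lambda\big).\qquad∎
$$
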